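# Behavior near zero of GCV smoothing parameter estimates for equally spaced data with non-normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized cross validation (GCV) occasionally makes a smoothing spline interpolate the data. For periodic splines, equally spaced points and normal errors, Wahba and Wang (1995) gave an exponentially small bound on the probability of this event. We keep the equal spacing and allow any nondegenerate i.i.d. errors. For periodic and natural splines of every order, the probability is exponentially small if and only if the errors are sub-Gaussian, and it is $O(1/n)$ with no moment assumption. We find the order of its logarithm for every error law with a finite moment of order above two. For periodic splines and errors with balanced regularly varying tails, having either finite variance or tail index below two, we find the exact asymptotics of the mass of the GCV estimate at zero and of its left tail. In this case the mass point is accompanied by a long tail.

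*Keywords:* Smoothing spline; GCV; Smoothing parameter; Large deviations; Heavy tails

## 1. Introduction

Suppose that we observe
$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where, unless stated otherwise, the $\varepsilon_i$ are i.i.d. with a fixed nondegenerate law. The function $f$ is a fixed element of the Sobolev space $W_m$ on $[0,1]$, $m\ge1$, and we put $J=\int_0^1(f^{(m)})^2$. The natural smoothing spline minimizes
$$\frac1n\sum_{i=1}^n\{y_i-\phi(i/n)\}^2+\lambda\int_0^1(\phi^{(m)})^2\tag{2}$$
over $\phi\in W_m$. In the periodic case, $f$ and $\phi$ are required to be periodic together with their first $m-1$ derivatives. If $A(\lambda)$ maps $y$ to the fitted values, the GCV function is
$$V(\lambda)=n\|(I-A(\lambda))y\|^2\big/\{\operatorname{tr}(I-A(\lambda))\}^2,\tag{3}$$
extended by continuity to $[0,\infty]$. Let $\hat\lambda$ be any measurable global minimizer of $V$, and let $p=P(V'(0)>0)$.

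GCV was introduced by Craven and Wahba (1979), and its asymptotic optimality was studied by Li (1986). Thompson et al. (1989) documented its occasional gross undersmoothing and examined the sign of $V'(0)$. Wahba (1990) conjectured that $\hat\lambda$ has a mass point at zero which shrinks with $n$. The closest work to ours is Wahba and Wang (1995), whose main result is that $p$ decreases at least exponentially for periodic splines and normal errors. Their derivation uses a central limit approximation at a distance of order $\sqrt n$ standard deviations, and we do not rely on it. They also asked whether the mass point is isolated from the bulk of the distribution or whether there is a long left tail. Later, Efron (2001) and Kou and Efron (2002) explained the instability of related criteria geometrically, Lukas et al. (2012) analyzed stabilized versions of GCV, and Cantoni and Ronchetti (2001) proposed criteria resistant to outliers. We know of no published determination of the size of $p$ or $P(\hat\lambda=0)$ for non-normal errors.

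Write $H(x)=P(|\varepsilon_1|\ge x)$. In Section 2 we prove, for both kinds of spline, that $p$ and $P(\hat\lambda=0)$ are exponentially small exactly when the errors are sub-Gaussian. If a moment of order above two is finite, the negative logarithms of both probabilities have the order of
$$N_n=n\min\Big\{1,\ \inf_{1\le x\le\sqrt n}\frac{1-\log H(x)}{x^2}\Big\}.\tag{4}$$
We also show that both probabilities are $O(1/n)$ for every error law. In Section 3 we treat periodic splines with regularly varying errors, excluding the boundary case of index two with infinite variance. We obtain asymptotic equivalents for $p$, for $P(\hat\lambda=0)$ and for the left tail of $\hat\lambda$ in the range $\lambda=o(n^{-2m/(2m+1)})$. Section 4 gives examples.

## 2. The probability $p$ for general errors

We work with periodic splines, and give the changes needed for natural splines at the end of the section. The letters $c,C$ denote positive constants which may change from line to line.

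Let $n^{2m-1}v^TKv$ be the least value of $\int(\phi^{(m)})^2$ among periodic functions with $\phi(i/n)=v_i$. Minimizing over each class of aliased Fourier coefficients shows that $K$ is circulant with eigenvalues $\kappa(2\pi j/n)$, where
$$\kappa(\theta)=\Big\{\sum_{l\in\mathbb Z}(\theta+2\pi l)^{-2m}\Big\}^{-1},\qquad \kappa(0)=0.$$
We call $\kappa$ the symbol of $K$. It is smooth and periodic, $\kappa(\theta)\asymp\theta^{2m}$ on $[-\pi,\pi]$, and $\kappa(\theta)\sim\theta^{2m}$ at zero. We write $\langle\cdot\rangle_n$ for the average of a symbol over the frequencies $2\pi j/n$, and $\langle\cdot\rangle$ for its average over $[-\pi,\pi]$. For a symmetric circulant $F$, $F(d)$ is its entry at cyclic distance $d$.

Put $\rho=n^{2m}\lambda$ and $\tau=(1+\rho)^{1/(2m)}$, and regard $V$ from now on as a function of $\rho$. Subscripts on $\tau$ match those on $\rho$. Define
$$A=(I+\rho K)^{-1},\qquad W=(1+\rho)KA,\qquad B=I-W=(I-K)A,$$
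with symbols $a,w,b$. Then $nV=\|Wy\|^2/\langle w\rangle_n^2$ and
$$(1+\rho)\partial_\rho A=-WA,\qquad (1+\rho)\partial_\rho W=WB.\tag{5}$$
Let
$$\gamma=\langle wb\rangle_n/\langle w\rangle_n,\qquad G=\tau W^2(\gamma I-B),\qquad M=W^2(I+\tau A).$$
Differentiation gives
$$(1+\rho)V'(\rho)=-\frac{2\,y^TGy}{n\tau\langle w\rangle_n^2}.\tag{6}$$
Let $\mathcal E(\rho_0)$ be the event that $V'(\rho)\ge0$ for some $\rho\in[0,\rho_0]$. It occurs whenever $V$ has a local or global minimum in $[0,\rho_0]$. Finally, let $g=(f(i/n))_{i\le n}$.

**Lemma 1.** *The following hold for $\tau\le cn$, with constants depending only on $m$.*

(i) *Each $F\in\{G,M,W^2\}$ satisfies $F\mathbf 1=0$ and*
$$|F(d)|+(1+\rho)|\partial_\rho F(d)|\le C(1+d/\tau)^{-2},\qquad 0\le d\le n/2.\tag{7}$$

(ii) *$G(0)\ge c$ and $-CM\le G\le CM$.*

(iii) *$g^TMg\le C\tau^{2m+1}n^{1-2m}J$.*

(iv) *$V(\rho')\ge(1-C/\tau)V(\rho)$ for all $\rho'\in[\rho,\infty]$.*

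**Proof.** Call a symbol *local* if its $j$th derivative in $\theta$ is bounded by $C\tau^j(1+\tau|\theta|)^{-2}$ on $[-\pi,\pi]$ for $j=0,1,2$. By the trivial bound and two integrations by parts, its $k$th Fourier coefficient is $O(\tau^{-1}(1+|k|/\tau)^{-2})$. Summing over $k\equiv d\pmod n$ gives the same bound for the entries of its circulant.

We have $1+\rho\kappa\asymp(1+\tau|\theta|)^{2m}$ and $|\kappa^{(j)}|\le C|\theta|^{2m-j}$. Hence $a$ and $b$ are local, and so is any polynomial in them without constant term. Also $w$ lies between $\kappa$ and 1, so $\langle w\rangle_n\ge c$. By (5), $\gamma$ and $(1+\rho)\partial_\rho\gamma$ are $O(1/\tau)$. Each symbol in (i), and $(1+\rho)$ times its $\rho$-derivative, is therefore a bounded constant plus $\tau$ times a local symbol. This proves (i).

The matrix inequality in (ii) follows from $\tau|\gamma-b|\le C(1+\tau a)$. Since $1-\gamma=\langle w^2\rangle_n/\langle w\rangle_n$,
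$$G(0)=\tau\langle w(w-1+\gamma)^2\rangle_n.$$
With $z=\tau^{2m}\kappa\asymp(\tau\theta)^{2m}$ we have $z/(1+z)\le w\le z$. So there are fixed $c_1,c_2,x_0>0$ such that $w\ge2c_1$ on $[1/\tau,2/\tau]$ and $c_2\le w\le c_1$ on $[x_0/\tau,2x_0/\tau]$. Each interval contains at least $cn/\tau$ frequencies, and on one of them $|w-1+\gamma|\ge c_1/2$. Thus $G(0)\ge c$.

For (iii), use $M\le C\tau(1+\rho)K$ and $g^TKg\le n^{1-2m}J$. For (iv), the residual sum of squares increases with $\rho$, so $V(\rho')\ge(1-\langle a\rangle_n)^2V(\rho)$, where $\langle a\rangle_n\le C/\tau$. □

We record two consequences. By (ii),
$$|u^TGv|\le C(u^TMu)^{1/2}(v^TMv)^{1/2}.\tag{8}$$
Put $G^-=G-c_0M$, with $c_0>0$ so small that $G^-(0)\ge c$. Then $G^-$ satisfies (7), and $y^TGy\ge\varepsilon^TG^-\varepsilon-Cg^TMg$. Hence
$$\inf_{\rho\le\rho_0}\varepsilon^TG^-\varepsilon\le C\tau_0^{2m+1}n^{1-2m}J\qquad\text{on }\mathcal E(\rho_0).\tag{9}$$
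Next, for a continuously differentiable process $X_\rho$, Minkowski's inequality gives
$$\Big\|\sup_{\rho\le\rho_0}|X_\rho|\Big\|_q\le\|X_0\|_q+2m\int_1^{\tau_0}\|(1+\rho)\partial_\rho X_\rho\|_q\,\frac{d\tau}\tau .\tag{10}$$
So a moment bound deduced from (7), if it is a sum of positive powers of $\tau$, also holds up to a constant for the supremum over $\rho\le\rho_0$, with $\tau_0$ in place of $\tau$.

The lower bounds rest on the next lemma. It says that, in the limit, two equal adjacent outliers produce a GCV function which is increasing everywhere.

**Lemma 2.** *For every $m\ge1$ and $0\le\rho<\infty$,*
$$\langle w^3(1+\cos\theta)\rangle\langle w\rangle<\langle w^2(1+\cos\theta)\rangle\langle w^2\rangle .$$
*Equivalently, $\chi(\rho):=-\lim_n\{G(0)+G(1)\}$ is positive.*

**Proof.** For $\varphi=\pi-\theta\in(0,\pi)$ let
$$T(\varphi)=\rho+\sum_{j\ \mathrm{odd}}(j\pi+\varphi)^{-2m},\qquad R=1/T,\qquad Y=\varphi T'/T=-\varphi R'/R.$$
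Then $R$ is proportional to $w$ and decreases to $0$ at $\pi$. Let $E_1,E_2$ denote expectations under the densities on $(0,\pi)$ proportional to $R$ and to $R^2(1-\cos\varphi)$. We must show that $E_2R<E_1R$.

The function $T$ is a power series in $\varphi^2$ with positive coefficients, so $\log T$ and $\log(\varphi T')$ are strictly convex in $\log\varphi$. The first fact says that $Y$ is strictly increasing. The second says that $(\varphi T')'/T'$ is increasing, that is, $\varphi T'=h(T)$ with $h$ convex. Therefore $Y=Rh(1/R)$ is a convex, strictly decreasing function of $R$.

Integration by parts gives $E_1Y=1$. Since $\tan(\varphi/2)>\varphi/2$, we have $\varphi(1-\cos\varphi)>2(\varphi-\sin\varphi)$, and so
$$\int_0^\pi YR^2(1-\cos\varphi)\,d\varphi>-\int_0^\pi(\varphi-\sin\varphi)(R^2)'\,d\varphi=\int_0^\pi R^2(1-\cos\varphi)\,d\varphi .$$
Thus $E_2Y>E_1Y$.

We finish with a crossing argument of the kind used by Karlin and Novikoff (1963). The ratio of the second density to the first is proportional to $R(1-\cos\varphi)$. It vanishes at both ends, and its logarithm has the strictly decreasing derivative $\varphi\cot(\varphi/2)-Y$ with respect to $\log\varphi$. So it exceeds 1 exactly on an interval $(\varphi_1,\varphi_2)$ with interior endpoints. Choose $c_1$ and $c_2>0$ so that $Y=c_1-c_2R$ at $\varphi_1$ and $\varphi_2$. By convexity, $Y-c_1+c_2R$ is nonpositive inside the interval and nonnegative outside. Hence
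$$0<E_2Y-E_1Y\le c_2(E_1R-E_2R).\qquad\square$$

**Lemma 3.** *There are $\eta>0$ and an integer $\ell$ such that, for large $n$ and $1\le k\le n/\ell$, some vector $v\in\{0,1\}^n$ with $2k$ ones has the following property. If $\beta\ne0$ and $\|K(y-\beta v)\|\le\eta|\beta|\sqrt k$, then $V'(0)>0$ and $0$ is the unique global minimizer of $V$.*

**Proof.** By scaling take $\beta=1$. Fix $\rho_1\ge1$, and place the ones at $j\ell+1$ and $j\ell+2$ for $0\le j<k$. By (7),
$$v^TGv\le k\{2G(0)+2G(1)+C\tau^2/\ell^2\}.$$
The function $\chi$ is continuous, and the convergence defining it is uniform on $[0,\rho_1]$. On this interval we also have $|u^TGu'|\le C(\rho_1)\|Ku\|\|Ku'\|$. So for $\ell,n$ large and $\eta\le1$ small, all depending on $\rho_1$,
$$y^TGy\le-\chi(\rho)k,\qquad0\le\rho\le\rho_1.$$
By (6), $V'>0$ on $[0,\rho_1]$. Moreover $V(1)-V(0)\ge ck/n$ and $V(1)\le Ck/n$, with $c,C$ independent of $\rho_1$. If $\rho_1$ was chosen large enough, Lemma 1(iv) gives $V(\rho)\ge(1-C/\tau_1)V(1)>V(0)$ for all $\rho\ge\rho_1$. □

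We now return to the probabilities of interest. The errors are called sub-Gaussian if $H(x)\le Ce^{-cx^2}$ for all $x\ge0$.

**Theorem 1.** *Consider periodic or natural splines in model (1), with nondegenerate i.i.d. errors. Let $P_n$ be any one of $p$, $P(\hat\lambda=0)$ and $P(\mathcal E(\rho_0))$, where $\rho_0\ge0$ is fixed.*

(a) *If the errors are sub-Gaussian, then $-\log P_n\asymp n$. Otherwise $n^{-1}\log P_n\to0$.*

(b) *If $E|\varepsilon_1|^{2+\delta}<\infty$ for some $\delta>0$, then $-\log P_n\asymp N_n$, with $N_n$ as in (4).*

*The implied constants may depend on $m$, $\rho_0$ and the error law.*

**Proof.** Put $\psi=-\log H$. Splitting the infimum in (4) at $n^{1/4}$ shows that $N_n\to\infty$.

*Upper bound in (b).* It suffices to bound $P(\mathcal E(\rho_0))$. For a large fixed $L\ge1$ write $\varepsilon=\mu\mathbf 1+\xi+x$, where $x_i=\varepsilon_i1\{|\varepsilon_i|>L\}$ and the $\xi_i$ are bounded and centered. For all large $L$, the variance of $\xi_1$ is within a factor two of that of $\varepsilon_1$.

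For such $\xi$, matrices $F$ of bounded operator norm and fixed $t>0$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $P(|\xi^TF\xi-E\xi^TF\xi|>tn)\le2e^{-cn}$. On $[0,\rho_0]$, $G^-$ and $\partial_\rho G^-$ have bounded norms and $\operatorname{tr}G^-\ge cn$. Apply the inequality to $I$, and to $G^-$ on a fine fixed grid of values of $\rho$. Outside an event of exponentially small probability,
$$\|\xi\|^2\le C_1n,\qquad\inf_{\rho\le\rho_0}\xi^TG^-\xi\ge c_1n,$$
with $c_1,C_1$ independent of $L$. By (9), $\mathcal E(\rho_0)$ then forces $\|x\|^2\ge c_2n$, with $c_2$ independent of $L$.

We bound this event by the usual truncation method (see Nagaev, 1979). Since $P(H(|\varepsilon_1|)\le u)\le u$, Hölder's inequality gives $E[\varepsilon_1^2H(|\varepsilon_1|)^{-\eta}]<\infty$ for some $\eta>0$. Put $t=\eta N_n/n$ and $X=\varepsilon_1^21\{L<|\varepsilon_1|\le\sqrt n\}$. By (4), $tX\le\eta\{1+\psi(|\varepsilon_1|)\}$. Hence, for $L$ large,
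$$Ee^{tX}\le1+te^\eta E[\varepsilon_1^2H(|\varepsilon_1|)^{-\eta};|\varepsilon_1|>L]\le1+tc_2/2 .$$
It follows that
$$P(\|x\|^2\ge c_2n)\le nH(\sqrt n)+e^{-\eta c_2N_n/2}.$$
The moment condition gives $nH(\sqrt n)\le CH(\sqrt n)^{\delta/(2+\delta)}$. This is at most $Ce^{-cN_n}$ because $N_n\le1+\psi(\sqrt n)$. As $N_n\le n$, the upper bound follows.

*Lower bound in (b).* Note that $\|K\|\le C$, $K\mathbf1=0$ and $\|Kg\|\to0$. First take two points $\mu$ and $\mu+\beta$ in the support of $\varepsilon_1$, and $k=\lfloor n/\ell\rfloor$. Lemma 3 applies if each $\varepsilon_i$ is within a small fixed distance of $\mu+\beta v_i$. Thus, for every error law and large $n$,
$$P_n\ge e^{-Cn}.\tag{11}$$
Next let $\eta_0>0$ be small and fixed, and put $q(\beta)=P(|\varepsilon_1-\beta|\le\eta_0|\beta|)$. Requiring the errors on the support of $v$ to be near $\beta$, and the others to have a small sum of squares, gives
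$$P_n\ge q(\beta)^{2k}P(\|\varepsilon\|^2\le\eta_0^2\beta^2k),\qquad|\beta|\ge1,\quad1\le k\le n/\ell .\tag{12}$$

Let $z_0\le z\le\sqrt n$, where $z_0$ is a large constant and $H(z)>0$. By Chebyshev's inequality, $|\varepsilon_1|$ lies between $z$ and $\{2E\varepsilon_1^2/H(z)\}^{1/2}$ with probability at least $H(z)/2$. This range is covered by $C\{1+\psi(z)\}$ intervals of the form $\beta\pm\eta_0|\beta|$ with $|\beta|\ge z$. One of them therefore has $q(\beta)\ge e^{-C\{1+\psi(z)\}}$. Take $k=\lceil2nE\varepsilon_1^2/(\eta_0z)^2\rceil$. The last factor in (12) is then at least $1/2$, and
$$-\log P_n\le Cn\{1+\psi(z)\}/z^2 .$$
For $1\le z\le z_0$ the same bound follows from (11). This proves (b).

*Part (a).* Sub-Gaussian errors have $N_n\asymp n$, so (b) applies. For other errors, $\limsup_{|\beta|\to\infty}\beta^{-2}\log q(\beta)=0$, since otherwise summation over geometric sequences of $\beta$ would give a sub-Gaussian tail. Take $k=\lceil nL^2/(\eta_0\beta)^2\rceil$ in (12). For $|\beta|$ large,
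$$\liminf_n n^{-1}\log P_n\ge\log P(|\varepsilon_1|\le L)+2L^2(\eta_0\beta)^{-2}\log q(\beta).$$
Let $|\beta|\to\infty$ along a suitable sequence, and then let $L\to\infty$. □

Although exponential decay can fail, a polynomial bound always holds. Section 3 shows that its order cannot be improved for periodic splines.

**Theorem 2.** *Consider periodic or natural splines in model (1), with exchangeable errors. There is $C$, depending only on $m$, such that for all $n>m$ and $\rho_0\ge0$,*
$$P(\mathcal E(\rho_0))\le C\tau_0/n+P\big(\|\varepsilon-\bar\varepsilon\mathbf1\|^2\le C\tau_0^{2m+1}n^{1-2m}J\big).\tag{13}$$
*The inequality also holds conditionally on the unordered sample of errors. In particular, for nondegenerate i.i.d. errors, $0\le\lambda_n=o(n^{-2m/(2m+1)})$ and large $n$,*
$$p\le C/n,\qquad P(\hat\lambda\le\lambda_n)\le C\big(n^{-1}+\lambda_n^{1/(2m)}\big).$$

**Proof.** We may assume $\tau_0\le cn$. Condition on the unordered sample, outside the last event in (13). Then $u=(\varepsilon-\bar\varepsilon\mathbf1)/\|\varepsilon-\bar\varepsilon\mathbf1\|$ is a uniform permutation of a fixed unit vector with sum zero. For a symmetric circulant $F$ with $F\mathbf1=0$, put
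$$Q_F(u)=\sum_{i\ne j}F_{ij}u_iu_j,\qquad\Sigma=\sum_{i\ne j}F_{ij}^2,\qquad m_4=\sum_iu_i^4\le1.$$
Group the terms of $Q_F^2$ by the number of distinct indices, as is done for sample autocorrelations (Dufour and Roy, 1985). With $(n)_j$ the falling factorial,
$$EQ_F^2=\frac{2\Sigma(1-m_4)}{(n)_2}+\frac{4\{nF(0)^2-\Sigma\}(2m_4-1)}{(n)_3}+\frac{\{(n^2-4n)F(0)^2+2\Sigma\}(3-6m_4)}{(n)_4}.$$
For $F=G^-$ and $F=(1+\rho)\partial_\rho G^-$, (7) gives $\Sigma\le Cn\tau$, so $EQ_F^2\le C\tau/n$. By (10), $E\sup_{\rho\le\rho_0}Q_{G^-}^2\le C\tau_0/n$.

Now $u^TG^-u=G^-(0)+Q_{G^-}(u)$. If the constant in (13) is large enough, (9) shows that $\mathcal E(\rho_0)$ forces $\sup|Q_{G^-}|\ge c$. Chebyshev's inequality proves (13).

For the last assertion, $\tau_0^{2m+1}n^{1-2m}=o(n)$ when $\rho_0=n^{2m}\lambda_n$. Also
$$\|\varepsilon-\bar\varepsilon\mathbf1\|^2\ge\tfrac12\sum_{i\le n/2}(\varepsilon_{2i}-\varepsilon_{2i-1})^2\ge cn\tag{14}$$
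outside an event of exponentially small probability, by the binomial tail bound. □

**Proof of Theorems 1 and 2 for natural splines.** Mark the corresponding matrices by $\circ$, and read $\langle\cdot\rangle_n$ as a normalized trace. Dropping periodicity lowers the minimal penalty, so $0\le K^\circ\le K$. The two forms agree on vectors whose natural interpolant is periodic, a subspace of codimension at most $m$. Hence $K-K^\circ$ has rank at most $m$, and so do $A-A^\circ$ and $W-W^\circ$.

All these matrices have bounded operator norms. A fixed product of factors $A,W$ therefore changes by $O(1)$ in the trace norm $\|\cdot\|_*$. By (5), $\gamma$ and $(1+\rho)\partial_\rho\gamma$ change by $O(1/n)$. So $D=G^\circ-G$ and $D=M^\circ-M$ satisfy
$$\|D\|_*+(1+\rho)\|\partial_\rho D\|_*\le C\tau.\tag{15}$$
Relations (6), (8), (9) and Lemma 1(iii),(iv) hold as before. The upper bound in Theorem 1 used only norms and traces, and is unchanged.

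In Theorem 2, $Euu^T\le I/(n-1)$, so $E|u^TDu|\le\|D\|_*/(n-1)$. By (10) and (15), the extra term has $E\sup_{\rho\le\rho_0}|u^TDu|\le C\tau_0/n$, and Markov's inequality disposes of it.

In Lemma 3, shift $v$ by $0,2,\dots,2\lfloor\ell/2\rfloor-2$ places. The shifts are orthogonal and have the same value of $v^TGv$. By (15), the sum over them of $\sup_{\rho\le\rho_1}|v^TDv|$ is at most $C(\rho_1)k$. For one shift this supremum is at most $C(\rho_1)k/\ell$, and the proof goes through with that shift. The lower bounds follow. □

## 3. The mass point and the left tail

In this section the spline is periodic. We assume that
$$H\text{ is regularly varying with index }-\alpha,\qquad P(\varepsilon_1\ge x)/H(x)\to\omega_+=1-\omega_-,\tag{16}$$
and that either $0<\alpha<2$ or $\sigma^2=\operatorname{Var}\varepsilon_1<\infty$. Put
$$\pi_n=\begin{cases}nH(\sigma\sqrt n)^2,&\sigma^2<\infty,\\[2pt] 2/\{n\,\Gamma(1+\alpha)\Gamma(1-\alpha/2)^2\},&0<\alpha<2.\end{cases}$$

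We shall see that undersmoothing is caused by two large errors $\varepsilon_i,\varepsilon_{i+d}$, which act through $r=2\varepsilon_i\varepsilon_{i+d}/\|\varepsilon\|^2$. This is an instance of the principle that a rare event under regular variation uses the fewest large jumps that can produce it (Rhee et al., 2019). Define a measure $\Pi$ on $(-1,1)\setminus\{0\}$ by
$$\Pi(r,1)=(\omega_+^2+\omega_-^2)\Phi(r),\qquad\Pi(-1,-r)=2\omega_+\omega_-\Phi(r),\qquad 0<r<1,$$
where
$$\Phi(r)=\alpha\int_0^\infty(2/r-2\cosh t)_+^\alpha\,dt .$$

Two limiting criteria occur. For the first, let $v_d(\rho)=\langle w^2\cos d\theta\rangle/\langle w\rangle^2$. These functions are continuous on $[0,\infty]$, with $v_0(\infty)=1$ and $v_d(\infty)=0$ for $d\ge1$. As in (6),
$$(1+\rho)v_d'=-2\lim_nG(d)/(\tau\langle w\rangle^2),\tag{17}$$
so $v_0'<0$. Let $\rho^*(d,r)$ minimize $v_0+rv_d$ over $[0,\infty]$.

For the second, put $\bar a(x)=(1+x^{2m})^{-1}$ and
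$$k_0=\frac1{2\pi}\int_{\mathbb R}\bar a^2(1-\bar a)\,dx,\qquad k(s)=\frac1{2\pi}\int_{\mathbb R}\bar a(1-\bar a)^2\cos(sx)\,dx .$$
Let $\zeta(r)$ minimize $U_r(u)=\int_0^u\{k_0-rk(s)\}\,ds$ over $u\ge0$. Since $k(s)\to0$, minimizers exist and are bounded uniformly in $r$.

Both minimizers are unique for all but countably many $r$. Indeed, each criterion has the form $X_0+rX_1$ with $X_0$ strictly monotone, and its minimum is concave in $r$. Where the minimum is differentiable, all minimizers share the value of $X_1$, and hence that of $X_0$.

**Theorem 3.** *Consider periodic splines in model (1). Let the errors be i.i.d. and satisfy (16), with $0<\alpha<2$ or finite variance.*

(a) *The probability $p$ satisfies*
$$p\sim\pi_n\sum_{d\ge1}\Pi\{r:v_0'(0)+rv_d'(0)>0\}.$$

(b) *For each fixed $\rho_0\ge0$, including $\rho_0=0$,*
$$P(\hat\lambda\le\rho_0n^{-2m})\sim\pi_n\sum_{d\ge1}\Pi\{r:\rho^*(d,r)\le\rho_0\}.$$

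(c) *If $n^{2m}\lambda_n\to\infty$ and $\lambda_n=o(n^{-2m/(2m+1)})$, then*
$$P(\hat\lambda\le\lambda_n)\sim\pi_n\,n\lambda_n^{1/(2m)}\int\zeta\,d\Pi .$$

*The sums have finitely many nonzero terms, and all three constants are finite and positive.*

**Proof.** Let $\mathcal A$ be the event in question, and let $\rho_n$ be $0$, $\rho_0$ or $n^{2m}\lambda_n$ in the three cases. Then $\mathcal A\subset\mathcal E(\rho_n)$ and $\tau_n=o(n^{2m/(2m+1)})$, so the right side of (9) is $o(n)$.

If the variance is finite, center the errors, which changes neither $V$ nor the tail asymptotics, and put $s_n=\sigma\sqrt n$. Then $nH(s_n)\to0$. If $\alpha<2$, choose $s_n$ with $nH(s_n)\to1$. In both cases $s_n^2\ge cn$.

We use the following standard facts (Feller, 1971; Bingham et al., 1987). Both $\|\varepsilon\|^2/s_n^2$ and $\|\varepsilon-\bar\varepsilon\mathbf1\|^2/s_n^2$ converge in law to a variable $Z>0$. Here $Z=1$ for finite variance, and $Ee^{-tZ}=\exp\{-\Gamma(1-\alpha/2)t^{\alpha/2}\}$ for $\alpha<2$. For fixed $\delta>0$ let $\xi_i=\varepsilon_i1\{|\varepsilon_i|<\delta s_n\}-\mu$, with $\mu$ chosen so that $E\xi_i=0$, and let $\mu_q=E|\xi_1|^q$. For $q>\max(\alpha,2)$ and large $n$,
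$$n\mu^2=o(s_n^2),\qquad\mu_2\le Cs_n^2/n,\qquad\mu_q\le C_q\delta^{q-\alpha}s_n^qH(s_n),\tag{18}$$
where the constants can be taken independent of $\delta$ when $\delta\le1$.

Put
$$\Delta_n=n\tau_nH(s_n)^2=(\tau_n/n)\{nH(s_n)\}^2.$$
This tends to zero, but no faster than a power of $n$. Call $\varepsilon_i$ *large* if $|\varepsilon_i|\ge\delta s_n$. Let $\mathcal P_{i,d}$ be the event that $\varepsilon_i$ and $\varepsilon_{i+d}$ are large, with indices taken mod $n$. Let $\mathcal P$ be the union of these events over $i\le n$ and $1\le d\le L\tau_n$, where $L$ is a large constant.

*Step 1: a close pair is needed.* We prove that
$$\lim_{\delta\downarrow0}\limsup_n P(\mathcal E(\rho_n)\setminus\mathcal P)/\Delta_n=0.\tag{19}$$
Let $N$ be the number of large errors. Fix $\vartheta\in(\alpha,2)$ if $\alpha<2$, and let $\vartheta=1$ otherwise. For small $\eta>0$, the event
$$\mathcal S=\{\|\varepsilon-\bar\varepsilon\mathbf1\|^2\le\eta s_n^2\}\cup\{N>\delta^{-\vartheta}\}$$
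depends only on the unordered sample. Theorem 2 and (14) give
$$P(\mathcal E(\rho_n)\cap\mathcal S)\le C(\tau_n/n)P(\mathcal S)+e^{-cn}.$$
For finite variance and small $\eta,\delta$, this is $o(\Delta_n)$, by (14) and $P(N\ge3)\le\{nH(\delta s_n)\}^3$. For $\alpha<2$, Markov's inequality for $N$ bounds it by
$$C\Delta_n\{P(Z\le\eta)+\delta^{\vartheta-\alpha}+o(1)\}.\tag{20}$$

Now work outside $\mathcal S\cup\mathcal P$. Write $\varepsilon-\mu\mathbf1=\xi+x$, where $x$ holds the large errors. Put $T=\|\varepsilon-\mu\mathbf1\|^2$. Then $T>\eta s_n^2$, and $\|x\|^2\le4T$ for large $n$. With $\Lambda_i=\sum_{j\ne i}G^-_{ij}\xi_j$,
$$\varepsilon^TG^-\varepsilon=G^-(0)T+Q_{G^-}(\xi)+2\sum_ix_i\Lambda_i+Q_{G^-}(x).$$
The large errors are more than $L\tau_n$ apart. So (7) and the row sum bound for the operator norm give $|Q_{G^-}(x)|\le CL^{-2}\|x\|^2\le G^-(0)T/2$. By (9) and the Cauchy–Schwarz inequality, $\mathcal E(\rho_n)$ forces either
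$$\sup_{\rho\le\rho_n}|Q_{G^-}(\xi)|\ge c\eta s_n^2,\quad\text{or}\quad\sup_{\rho\le\rho_n}\Lambda_i^2\ge c\eta\delta^\vartheta s_n^2\ \text{ for some large }\varepsilon_i .\tag{21}$$

Rosenthal's inequality and its version for degenerate quadratic forms (Giné et al., 2000, Section 2) state that, for $q\ge2$ and symmetric $F$,
$$E\Big|\sum_jF_{ij}\xi_j\Big|^q\le C_q\Big\{\Big(\mu_2\sum_jF_{ij}^2\Big)^{q/2}+\mu_q\sum_j|F_{ij}|^q\Big\},$$
$$E|Q_F(\xi)|^q\le C_q\Big\{\Big(\mu_2^2\sum_{i,j}F_{ij}^2\Big)^{q/2}+\mu_q\sum_i\Big(\mu_2\sum_jF_{ij}^2\Big)^{q/2}+\mu_q^2\sum_{i,j}|F_{ij}|^q\Big\}.$$
With (7) and (10), these give
$$E\sup|\Lambda_i|^q\le C_q\{(\mu_2\tau_n)^{q/2}+\tau_n\mu_q\},$$
$$E\sup|Q_{G^-}(\xi)|^q\le C_q\{(\mu_2^2n\tau_n)^{q/2}+n\mu_q(\mu_2\tau_n)^{q/2}+n\tau_n\mu_q^2\}.$$
Since $\Lambda_i$ is independent of $\varepsilon_i$, Markov's inequality and (18) bound the probability of (21) by
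$$C_{q,\eta,\delta}\,(\tau_n/n)^{q/2}+C_{q,\eta}\Delta_n\{\delta^{2(q-\alpha)}+\delta^{q(1-\vartheta/2)-2\alpha}\}.$$
We have $\tau_n/n\le n^{-1/(2m+1)}$ for large $n$. So for large $q$ the first term is $o(\Delta_n)$ and both powers of $\delta$ are positive. Letting $\delta\downarrow0$, and then $\eta\downarrow0$ in (20), proves (19).

*Step 2: the criterion given a pair.* Fix $\delta$. The probabilities of the intersections of two distinct events $\mathcal P_{i,d}$ sum to $O(n\tau_n^2H(s_n)^3+\Delta_n^2)=o(\Delta_n)$. Hence
$$P(\mathcal A\cap\mathcal P)=H(\delta s_n)^2\sum_{i\le n}\sum_{d\le L\tau_n}P(\mathcal A\mid\mathcal P_{i,d})+o(\Delta_n).\tag{22}$$
Condition on $\mathcal P_{i,d}$, where $i$ and $d$ may vary with $n$. Put $S=\|\varepsilon\|^2/s_n^2$ and $r=2\varepsilon_i\varepsilon_{i+d}/\|\varepsilon\|^2$. We claim that, for $F\in\{G,W^2\}$ and each fixed $L'$,
$$\sup_{\tau\le L'\tau_n}\big|y^TFy/s_n^2-S\{F(0)+rF(d)\}\big|\to0\quad\text{in probability}.\tag{23}$$

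The other errors keep their original law. Truncating them at a large multiple of $s_n$ alters them with arbitrarily small probability. Subtracting the truncated mean from all coordinates leaves $\varepsilon^TF\varepsilon$ unchanged, and by (18) it changes $S$ and $Sr$ by $o_P(1)$. The off-diagonal form in the centered variables has second moment $O(s_n^4\tau/n)$. The linear forms multiplying $\varepsilon_i$ and $\varepsilon_{i+d}$ have second moment $O(s_n^2\tau/n)$. By (10), this proves (23) with $\varepsilon$ in place of $y$, and also for $F=M$. Thus $\varepsilon^TM\varepsilon=O_P(s_n^2)$ uniformly, while $g^TMg=o(s_n^2)$. Inequality (8), which also holds for $W^2$, now gives (23).

Let $\nu$ be the measure with $\nu(x,\infty)=\omega_+x^{-\alpha}$ and $\nu(-\infty,-x)=\omega_-x^{-\alpha}$ for $x>0$. Conditionally, $(\varepsilon_i,\varepsilon_{i+d})/s_n$ converges in law to $(X_1,X_2)$, distributed as $\delta^{2\alpha}\nu\otimes\nu$ on $\{|x_1|,|x_2|\ge\delta\}$. With $Z$ independent of this pair, $(S,r)$ converges in law to
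$$\Big(Z+X_1^2+X_2^2,\ \frac{2X_1X_2}{Z+X_1^2+X_2^2}\Big).$$
Let $\Pi_\delta$ be $\delta^{-2\alpha}$ times the limit law of $r$. It has no atoms.

The substitution $t=\log|x_1/x_2|$, followed by integration over $|x_1x_2|$, shows that $\Pi$ is the image of $\nu\otimes\nu$ under $2x_1x_2/(1+x_1^2+x_2^2)$. By homogeneity of $\nu$,
$$\Pi_\delta\uparrow E(Z^{-\alpha})\,\Pi\qquad\text{as }\delta\downarrow0.\tag{24}$$
The identity $EZ^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty t^{\alpha-1}Ee^{-tZ}dt$ gives $nH(s_n)^2EZ^{-\alpha}\sim\pi_n$.

*Step 3: the location of the minimum.* By Skorokhod's representation we may argue as if the convergences in Step 2 were almost sure. We now write $(S,r)$ for the limit, and we may exclude any countable set of values of $r$.

In cases (a) and (b), $d$ is bounded and may be held fixed. By (6) and (23), $nV/s_n^2\to S(v_0+rv_d)$ uniformly on compact sets, together with the first derivative. Exclude the values of $r$ for which $\rho^*$ is not unique or $v_0'+rv_d'$ vanishes at $0$ or $\rho_0$. Then $V'(0)$ eventually has the sign of $v_0'(0)+rv_d'(0)$.

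We also have $n^{2m}\hat\lambda\to\rho^*$. This is clear if $\rho^*=\infty$. Otherwise the minimum of $v_0+rv_d$ is below its limit 1 at infinity, and Lemma 1(iv), applied at a large fixed $\rho$, excludes all larger values. If $\rho^*=0$, then $V'>0$ on a fixed neighborhood of zero, so that $\hat\lambda=0$ eventually. Therefore $\delta^{-2\alpha}P(\mathcal A\mid\mathcal P_{i,d})$ tends, uniformly in $i$, to the $\Pi_\delta$-measure of the set in (a) or (b).

In case (c), suppose that $d/\tau_n\to z>0$, and use the parameter $u=\tau_n/\tau$. Uniformly for $u$ in compact subsets of $(0,\infty)$, we have $\tau\to\infty$, $\tau/n\to0$ and $b(x/\tau)\to\bar a(x)$. Since $b$ is local, the Riemann sums converge by domination:
$$\langle w\rangle_n\to1,\quad\tau\gamma\to\frac1{2\pi}\int\bar a(1-\bar a),\quad G(0)\to k_0,\quad G(d)\to-k(zu).$$
Write $\tilde V(u)$ for $V$ in this parameter. By (6), $n\tau_n\tilde V'(u)=4m\,y^TGy/\langle w\rangle_n^2$. Hence, locally uniformly on $(0,\infty)$,
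$$n\tau_n\{\tilde V(u)-\tilde V(1)\}/s_n^2\to4mS\{U_r(zu)-U_r(z)\}/z.\tag{25}$$

It remains to control the two ends. For $u\ge u_1$, with $u_1$ large, Lemma 1 gives $|G(d)|\le G(0)/2$. By (23), $\tilde V$ is eventually strictly increasing there. For $u\le u_0$, Lemma 1(iv) and (23) give
$$n\tau_n\{\tilde V(u)-\tilde V(u_0)\}/s_n^2\ge-Cu_0S+o(1),$$
and $u_0$ is arbitrarily small. With (25), this shows that the minimizer of $\tilde V$ tends to $\zeta(r)/z$.

The event $\mathcal A$ says that this minimizer is at least 1. So $\delta^{-2\alpha}P(\mathcal A\mid\mathcal P_{i,d})\to\Pi_\delta\{\zeta>z\}$ for all but countably many $z$. Take $L>\sup\zeta$. By (22) and bounded convergence,
$$P(\mathcal A\cap\mathcal P)/\Delta_n\to\int_0^L\Pi_\delta\{\zeta>z\}\,dz=\int\zeta\,d\Pi_\delta .$$

*Step 4: the constants.* If $r$ belongs to the $d$th set in (a) or (b), then $v_0'+rv_d'\ge0$ somewhere in $[0,\rho_n]$. By (17) and Lemma 1, this requires $|r|\ge c(1+d/\tau_n)^2$. Hence each term is finite, and the terms with $d>L\tau_n$ vanish when $L$ is large. In (c), $\zeta$ is bounded and vanishes for $|r|<k_0/k(0)$, so its integral is finite. Letting $\delta\downarrow0$ and using (19) and (24) proves the three formulas, since $\tau_n\sim n\lambda_n^{1/(2m)}$ in case (c).

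By Lemma 2, $v_0+v_1$ has a positive derivative on $[0,\infty)$. By continuity, for all $r$ near 1, $v_0+rv_1$ has a positive derivative near zero and its unique minimum there. Also, $-x\bar a'=2m\bar a(1-\bar a)$ and integration by parts give
$$k(0)-k_0=\frac1{4\pi m}\int\bar a(1-\bar a)>0,$$
so $\zeta(r)>0$ for $r$ near 1. As $\Pi(r,1)>0$ for every $r\in(0,1)$, all three constants are positive. □

## 4. Examples

Table 1 lists some consequences of Theorems 1 and 3. They hold for every order $m$.

**Table 1.** Size of $p$ and of $P(\hat\lambda=0)$ for equally spaced data

| Errors | Spline | Size |
|---|---|---|
| Normal or bounded | Periodic or natural | $\exp\{-\Theta(n)\}$ |
| Laplace | Periodic or natural | $\exp\{-\Theta(\sqrt n)\}$ |
| Lognormal | Periodic or natural | $\exp\{-\Theta(\log^2n)\}$ |
| Student $t_\alpha$, $\alpha>2$ | Periodic | $\sim\text{const}\cdot n^{1-\alpha}$ |
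| Student $t_\alpha$, $\alpha<2$ | Periodic | $\sim\text{const}\cdot n^{-1}$ |

With normal errors, Wahba and Wang (1995) observed a gap between the extremely small values of $\hat\lambda$ and the rest. Under the assumptions of Theorem 3 there is no such gap. By part (c), conditionally on $\hat\lambda\le\lambda_n$, the variable $(\hat\lambda/\lambda_n)^{1/(2m)}$ is asymptotically uniform on $[0,1]$.

Their simulations also suggested that a local minimum at zero is nearly always global. This too can fail. For the periodic spline with $m=1$ we have $\kappa=2-2\cos\theta$. At $\rho=0$, $G=K^3-3K^2$ has entries $2,-3,3,-1$ at distances $0,1,2,3$. So the sets in Theorem 3(a) are $r>2/3$ for $d=1$ and $r<-2/3$ for $d=2$. With $\beta=(1+4\rho)^{-1/2}$,
$$v_0+rv_1=1+(1-r)\beta/2-r\beta/(1+\beta).$$
For $r>2/3$ this is decreasing in $\beta\in[0,1]$, so the minimum at $\rho=0$ is global. For $d=2$ it is never global, because $v_0(0)+rv_2(0)=3/2+r/4$ exceeds the value 1 at infinity. Therefore
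$$p\sim\Phi(2/3)\,\pi_n,\qquad P(\hat\lambda=0)\sim(\omega_+^2+\omega_-^2)\,\Phi(2/3)\,\pi_n .$$
For symmetric errors, asymptotically half of the local minima at zero are global. For Cauchy errors,
$$P(\hat\lambda=0)\sim\frac{3\operatorname{arccosh}(3/2)-\sqrt5}{\pi n}\approx\frac{0.207}{n}.$$

Finally, periodicity cannot be dropped from Theorem 3. For the natural spline with $m=1$ and $\rho=0$, $G^\circ_{11}\to5-3\cdot2=-1$. If the variance is finite, a single error of size $C\sqrt n$ at the first point then makes $V'(0)>0$ with conditional probability at least $1/2$. Thus $p\ge H(C\sqrt n)/2$, which under (16) is of larger order than $\pi_n$.
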